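# Scalable inference for multiplicative crossed random effects models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gibbs sampler for Bayesian matrix factorisation, the crossed random effects model in which the effects are multiplied rather than added. Its posterior is not log-concave. We assume Gaussian responses, a fixed known rank, two factors of comparable size with $p$ levels in all, unknown noise variance and effect covariances, and $N$ observations generated from the model.

Suppose that cells are observed independently with probability $d/p$, where $d\ge p^\alpha$ for some $\alpha>0$. Then the plain sampler needs at least order $N$ sweeps to forget the scale of the effects. In contrast, a collapsed sampler started from pure noise reaches the posterior in total variation, as $p\to\infty$, within $\lfloor\log p/\log d\rfloor+4$ sweeps. This count is sharp up to a factor of two and an additive constant. The total cost is $O(N)$ plus a bounded number of draws from a distribution of fixed dimension. If also $d\le p^{1-\alpha}$, the matrix of cell means converges equally fast under the plain sampler. For chains in equilibrium, we prove decorrelation within $O(\log p)$ sweeps on every nearly balanced design with strong enough expansion, which allows polylogarithmically many observations per level.

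## 1 Introduction

Multiplicative crossed random effects models describe a response through the interaction of two categorical predictors. They are also known as bilinear models (Hoff, 2005) and as Bayesian matrix factorisation (Salakhutdinov & Mnih, 2008). We consider the model in which, for each observed cell of an $I_1\times I_2$ table,

$$
y_{ij}\sim N(u_i^\top v_j,\tau^{-1}),\qquad u_i\sim N_r(0,\Lambda_1^{-1}),\qquad v_j\sim N_r(0,\Lambda_2^{-1}). \tag{1}
$$

The precisions have independent priors $\tau\sim\mathrm{Ga}(a_0,b_0)$ and $\Lambda_1,\Lambda_2\sim\mathrm{Wishart}_r(\nu,I)$. The effects are the rows of matrices $U$ and $V$, and $M=UV^\top$ is the matrix of cell means. There are $p=I_1+I_2$ levels and $N$ observations, and the regime of practical interest is $p\ll N\ll I_1I_2$. In a recommender system an additive model ranks the products in the same order for every customer, so an interaction such as (1) is what makes recommendations personal.

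The standard algorithm for (1) is the Gibbs sampler, one sweep of which costs $O(N)$. It is scalable, in the sense of having total cost $O(N)$, only if a bounded number of sweeps suffices.

For additive models this question has been studied in depth. Gao & Owen (2017) pointed out that the plain sampler is not scalable. Papaspiliopoulos, Roberts & Zanella (2020) explained why, through a multigrid decomposition of the chain. On balanced two-factor designs with known variances, the slow component is the low-dimensional one that the likelihood does not identify. Collapsing removes it, and what remains is governed by a random walk on the design. Later work includes Ghosh, Hastie & Owen (2022) and Papaspiliopoulos, Stumpf-Fétizon & Zanella (2023).

That theory does not reach (1). It uses the fact that a Gibbs sampler on a Gaussian target is a linear autoregression, and the more general bounds of Ascolani, Lavenant & Zanella (2024) require log-concavity. Ceriani, Pandolfi & Zanella (2024) apply couplings to matrix factorisation, but their bounds concern Gaussian targets. The closest sampling result that we know is that of Moitra & Risteski (2020), who prove polynomial mixing of a Langevin diffusion at low noise, started near the set of optimal factorisations. We know of no earlier linear-cost guarantee for sampling the posterior of (1).

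In this article we prove three results, all for fixed rank, factors of comparable size, and data generated from (1).

* **Convergence from noise** (Theorem 1). On random designs with at least order $p^\alpha$ observations per level, a collapsed Gibbs sampler converges in total variation in a bounded number of sweeps. If the observed fraction of the table is at most $p^{-\alpha}$, so does the law of $M$ under the plain sampler. No preliminary estimate, tempering or sample splitting is used.
* **Equilibrium on fixed designs** (Theorem 2). On nearly balanced designs with strong enough expansion, stationary draws of $M$ decorrelate in a time controlled by the same random walk as in the additive theory.
* **The slow component** (Theorem 3). On both kinds of design, the plain sampler needs at least order $N$ sweeps to decorrelate the scale of $U$. Its complexity for the full posterior is therefore at least of order $N^2$.

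The proofs rest on a nonlinear multigrid decomposition. Each update splits into an $r\times r$ part and a high-dimensional remainder with a small Lipschitz constant. Near the posterior, this gives contraction. Far from it, the same estimate shows that the remainder cannot cancel the very weak signal present in a random starting point.

Several ingredients come from nonconvex optimisation. Jain, Netrapalli & Sanghavi (2013) and Hardt (2014) view alternating least squares as a perturbed power method, using a spectral start and fresh data at each step. Our leave-one-out argument follows Ma et al. (2020). Random starts have been analysed for phase retrieval (Chen et al., 2019), rank-one matrix sensing (Lee & Stöger, 2023) and gradient descent in matrix completion (Ma & Fattahi, 2024). Those results concern point estimates.

## 2 Decompositions of the posterior distribution

### 2.1 Notation and assumptions

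Limits are taken as $p\to\infty$. The quantities $r$, $\nu>r-1$, $a_0>1$, $b_0>0$ and $\kappa>0$ are fixed, and $\min(I_1,I_2)\ge\kappa p$. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix.

Number the levels of both factors together as $1,\dots,p$. The symmetric $p\times p$ matrix $Z$ has $Z_{ij}=1$ when $i$ and $j$ define an observed cell, and is zero otherwise. We put $y_{ji}=y_{ij}$. For a sampling fraction $\theta$, let

$$
d=\theta p,\qquad K=Z/d .
$$

Let $\bar K_{ij}=1/p$ when $i$ and $j$ belong to different factors, and $\bar K_{ij}=0$ otherwise. We consider two classes of designs.

**(R)** Cells are observed independently with probability $\theta$, and $d\ge p^\alpha$ for a fixed $\alpha>0$.

**(F)** The design is fixed, $\theta=N/(I_1I_2)$, each level is observed between $\kappa d/2$ and $2d$ times, and

$$
\lambda_0=\max\{|K-\bar K|,\ d^{-1/2}\}\le(\log p)^{-C_0}.
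$$

Here $C_0\ge1$ is a sufficiently large constant, depending only on the fixed quantities above.

Given the design, the data are generated from (1) and its priors. An asterisk marks the generating values. We write $\mathcal L$ for laws, and conditioning on $y$ includes the design. Given $y$, the pair $(U^*,V^*)$ is an exact posterior draw. We use this standard observation repeatedly; see Zdeborová & Krzakala (2016).

### 2.2 Full conditional distributions

Let RSS be the residual sum of squares over the observed cells, and let $\Omega_i=\Lambda_1+\tau\sum_jZ_{ij}v_jv_j^\top$. Conjugacy gives

$$
\begin{aligned}
\mathcal L(\tau\mid\cdot)&=\mathrm{Ga}(a_0+N/2,\ b_0+\mathrm{RSS}/2),\\
\mathcal L(\Lambda_1\mid\cdot)&=\mathrm{Wishart}_r\{\nu+I_1,\ (I+U^\top U)^{-1}\},\\
\mathcal L(u_i\mid\cdot)&=N_r\Big(\tau\Omega_i^{-1}\sum_jZ_{ij}y_{ij}v_j,\ \Omega_i^{-1}\Big).
\end{aligned}\tag{2}
$$

The $u_i$ are conditionally independent. The formulae for $\Lambda_2$ and $v_j$ are symmetric.

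### 2.3 Factorisation

The posterior splits into the law of $M$ and a part of dimension $r^2$ that does not involve the data.

**Proposition 1.** *Let $M=U_0V_0^\top$ have rank $r$. Then $\mathcal L(U,V\mid M,y)$ is the law of $(U_0g,V_0g^{-\top})$, where the invertible $r\times r$ matrix $g$ has density proportional to*

$$
\det\{I+(g^\top U_0^\top U_0g)^{-1}\}^{-(\nu+I_1)/2}\ \det\{I+g^\top(V_0^\top V_0)^{-1}g\}^{-(\nu+I_2)/2} \tag{3}
$$

*with respect to the Haar measure $|\det g|^{-r}dg$.*

*Proof.* Every factorisation of $M$ has the stated form for a unique $g$, and the likelihood depends only on $M$ and $\tau$. By the formula for group moves (Liu & Sabatti, 2000), the density of $g$ is the prior at $(U_0g,V_0g^{-\top})$ times the Jacobian $|\det g|^{I_1-I_2}$. The marginal prior of $U$ is proportional to $\det(I+U^\top U)^{-(\nu+I_1)/2}$, and similarly for $V$. Apply $\det(I+A)=\det A\,\det(I+A^{-1})$ to both factors. The powers of $|\det g|$ cancel, leaving (3). ∎

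## 3 Gibbs samplers for inference

A *half-sweep* for $U$ draws $\tau$ and $\Lambda_1$, and then all the $u_i$, from (2). A half-sweep for $V$ draws $\tau$ and $\Lambda_2$, and then all the $v_j$. One sweep of the *plain sampler* is a half-sweep for $U$ followed by one for $V$. This is the scheme of Salakhutdinov & Mnih (2008), with zero prior means and an unknown noise precision.

The *collapsed sampler* ends each sweep with a draw from $\mathcal L(U,V\mid M)$. This costs $O(p)$ operations and one draw from (3), whose dimension does not grow with the data.

Both samplers define Markov chains on $(U,V)$ that preserve the posterior. Posterior draws of the precisions then follow from (2). We write $U(T)$, $V(T)$ and $M(T)$ for the values after $T$ sweeps. A chain is *started from noise* if $U(0)$ and $V(0)$ have independent standard normal entries, independent of everything else.

## 4 Multigrid decomposition of the Gibbs samplers

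### 4.1 Notation

We write $a\lesssim b$, or $a=\tilde O(b)$, for a bound up to a fixed power of $\log p$. For symmetric matrices, $\gtrsim$ refers to the positive semidefinite order. The powers in the conclusion of a statement depend only on those in its hypotheses and on the fixed constants. An event holds *with overwhelming probability* if it fails with probability $O(p^{-C})$ for every $C$.

For a family $h=(h_j)$ of vectors or matrices indexed by the levels of one factor, put

$$
\|h\|^2=p^{-1}\sum_j|h_j|^2,\qquad \|h\|_\infty=\max_j|h_j| .
$$

A matrix with $r$ columns is identified with the family of its rows, and $\langle H,H'\rangle=H^\top H'/p$. The symbol $X^*$, with rows $x_j^*$, denotes whichever of $U^*$ and $V^*$ belongs to the factor concerned. We put $\Sigma=\langle X^*,X^*\rangle$.

Let $\varepsilon_{ij}$ be the true errors and $\mathcal E_{ij}=K_{ij}\varepsilon_{ij}$. Set $\lambda=d^{-1/2}$ under (R) and $\lambda=\lambda_0^{1/2}$ under (F). In both cases $\lambda\ge d^{-1/2}\ge p^{-1/2}$, and $\lambda$ is small enough to absorb the powers of $\log p$ that occur below. We work on the event that

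$$
\kappa/2\le\sum_jK_{ij}\le2\ \text{ for all } i,\qquad |K-\bar K|\lesssim\lambda, \tag{4}
$$

and, for both factors and all $i$,

$$
\begin{gathered}
\|X^*\|_\infty\lesssim1,\qquad \Sigma\gtrsim I,\qquad \sum_jK_{ij}x_j^*x_j^{*\top}\gtrsim I,\\
\max_{j} Z_{ij}|\varepsilon_{ij}|\lesssim1,\qquad |\mathcal E|\lesssim d^{-1/2},\qquad \sum_{j,k} Z_{jk}\varepsilon_{jk}^2\gtrsim N .
\end{gathered}\tag{5}
$$

Suppose that the true precisions and their inverses are $\tilde O(1)$. Then (4) and (5) hold with overwhelming probability, by Gaussian and Bernstein tail bounds and their matrix versions (Tropp, 2012). The tails of the precisions and their inverses decay at least polynomially. Hence, for large enough powers of $\log p$, the unconditional probability of failure is at most $(\log p)^{-2}$. By (4), $N$ is of order $pd$.

### 4.2 Decomposition of a half-sweep

Orient the product so that its rows correspond to the factor held fixed. Write it as $HF^\top$, in any basis. The actual effects are then $HR$, which is held fixed, and $FR^{-\top}$, which is to be updated, for some invertible $R$. For each level $i$ to be updated, define

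$$
B_i=\sum_jK_{ij}h_jh_j^\top,\qquad c_i=\sum_jK_{ij}y_{ij}h_j .
$$

**Lemma 1.** *Let the updated factor have $n$ levels. The half-sweep produces the effects $WR^{-\top}$ and the product $WH^\top$, where*

$$
w_i=A_i^{-1}c_i+\sigma d^{-1/2}A_i^{-1/2}\xi_i,\qquad A_i=P+B_i, \tag{6}
$$

$$
\sigma^2=\frac{b_0+\mathrm{RSS}/2}{\Gamma},\qquad P=\frac{\sigma^2}{pd}\,S^{-1/2}\,\Xi\,S^{-1/2},\qquad S=\langle F,F\rangle+\frac{RR^\top}{p}. \tag{7}
$$

*Here $\xi_i\sim N_r(0,I)$, $\Gamma\sim\mathrm{Ga}(a_0+N/2,1)$ and $\Xi\sim\mathrm{Wishart}_r(\nu+n,I)$ are independent. If $\|H\|_\infty,\|F\|_\infty\lesssim1$, then with overwhelming probability*

$$
\sigma^{\pm1}\lesssim1,\qquad |P|\lesssim d^{-1}|\langle F,F\rangle^{-1}| . \tag{8}
$$

*Proof.* Multiply each updated effect by $R$ in (2). Its prior precision becomes $R^{-\top}\Lambda R^{-1}$, which is Wishart with scale matrix $(RR^\top+F^\top F)^{-1}$. Setting $\sigma^2=1/\tau$ and $P=R^{-\top}\Lambda R^{-1}/(\tau d)$ gives (6) and (7).

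With overwhelming probability, $\Gamma$ is of order $N$ and $|\Xi|=O(p)$. Clearly $\mathrm{RSS}\lesssim N$. For the lower bound, sum over observed cells and use the bound on $|\mathcal E|$ to get

$$
\sum\varepsilon_{ij}(y_{ij}-M_{ij})=\sum\varepsilon_{ij}^2+\tilde O(pd^{1/2})\ge\tfrac12\sum\varepsilon_{ij}^2 .
$$

By Cauchy–Schwarz, $\mathrm{RSS}\gtrsim N$. This proves (8). ∎

The unidentified matrix $R$ therefore affects the new product only through $S$. Its influence is measured by

$$
\gamma=\max\{|(U^\top U)^{-1}|,\ |(V^\top V)^{-1}|\},
$$

because $RR^\top/p\preceq\gamma\langle F,F\rangle$.

Next we separate global averages from local fluctuations. Define

$$
Q=\langle H,X^*\rangle,\qquad \bar A=P+\langle H,H\rangle,\qquad J=\bar A^{-1}Q,
$$

$$
\phi_i=B_i-\langle H,H\rangle,\qquad \chi_i=c_i-Qx_i^* .
$$

Since $A_i=\bar A+\phi_i$, equation (6) becomes

$$
W=X^*J^\top+\Psi,\qquad \psi_i=A_i^{-1}(\chi_i-\phi_iJx_i^*)+\sigma d^{-1/2}A_i^{-1/2}\xi_i . \tag{9}
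$$

Call an input $(H,P,\sigma,\xi)$ *regular* if $\|H\|_\infty$, $|P|$, $\sigma$, $\|\xi\|_\infty$, $|\bar A^{-1}|$ and $\max_i|A_i^{-1}|$ are all $\tilde O(1)$. This does not require $H$ to be close to the truth.

**Lemma 2.** *A regular input has $\|\Psi\|\lesssim\lambda$. For two regular inputs, put $\eta=\|H-H'\|+|P-P'|$. Then $|J-J'|+\|A-A'\|\lesssim\eta$, and*

$$
\|\Psi-\Psi'\|\lesssim\lambda\,(\eta+|\sigma-\sigma'|+\|\xi-\xi'\|).
$$

This lemma and the next two propositions are proved in the Appendix.

### 4.3 Consequences of the decomposition

The *canonical factorisation* of a product is the one with $\langle H,X^*\rangle=\Sigma$. It is unique when it exists. A state is *aligned* if its canonical factors satisfy

$$
\|H\|_\infty+\|F\|_\infty\lesssim1,\qquad B_i\gtrsim I\ \text{ for all }i,\qquad \|H-X^*\|+\|F-X^*\|\lesssim\lambda .
$$

In both propositions, time is counted in half-sweeps. For the collapsed sampler, the state at an even time is taken after the draw from (3).

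**Proposition 2.** *Consider two copies of either sampler, and let $k\le p$. Suppose that, with probability tending to one, both are aligned and have $\gamma\le\gamma_0$ at all times $t_0,\dots,t_0+k+1$, with the same powers of $\log p$ throughout. Then there is a fixed power $L$ of $\log p$ with the following property. If $L\lambda\le1/2$, the copies can be coupled so that their products at time $t_0+k+2$ differ with probability at most*

$$
L\big\{(pd)^{1/2}\lambda(L\lambda)^k+(p/d)^{1/2}\gamma_0\big\}+o(1).
$$

The main difficulty is to show that a chain started from noise becomes aligned. Under (R), put

$$
m=\lfloor\log p/\log d\rfloor,\qquad\text{so that}\qquad 1\le m\le1/\alpha .
$$

The overlap $Q$ is initially of order $p^{-1/2}$. We show that all its singular values grow by a factor of about $d^{1/2}$ per half-sweep, until they are of order one up to logarithmic factors.

**Proposition 3.** *Assume (R), start either sampler from noise, and let $t$ be bounded. With probability tending to one, the following hold.*

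*(a) If $1\le t\le m$, every entry of the product at time $t$ is $\tilde O(\lambda)$.*

*(b) If $t\ge m+3$, the state is aligned and $\|H-X^*\|_\infty+\|F-X^*\|_\infty\lesssim\lambda$. Moreover $\gamma\lesssim\theta$ for the plain sampler, and $\gamma\lesssim1/p$ for the collapsed sampler.*

*For a chain started at $(U^*,V^*)$, the conclusions of (b) hold for all bounded $t\ge0$.*

## 5 Complexity analysis

### 5.1 Random designs

**Theorem 1.** *Under the assumptions of Section 2.1 with design (R), start the sampler from noise. Let $m=\lfloor\log p/\log d\rfloor$. The following limits hold in probability over the design and the data.*

*(i) For the collapsed sampler,*

$$
\sup_{T\ge m+4}\big\|\mathcal L\{U(T),V(T)\mid y\}-\mathcal L(U,V\mid y)\big\|_{\mathrm{TV}}\to0 .
$$

*(ii) For the plain sampler, if also $\theta\le p^{-\alpha}$, then for any bounded $T\ge m+4$,*

$$
\big\|\mathcal L\{M(T)\mid y\}-\mathcal L(M\mid y)\big\|_{\mathrm{TV}}\to0 .
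$$

*(iii) For either sampler and $1\le T\le m/2$, the distance in (ii) tends to one.*

*Proof.* Run a second copy from $(U^*,V^*)$. Given $y$, this copy is stationary. For bounded $T\ge m+4$, apply Propositions 2 and 3 with $t_0=m+3$ and $k=2T-m-5\ge m+3$.

Since $\lambda=d^{-1/2}$ and $d^{m+1}>p$, the first term in Proposition 2 is $\tilde O(p^{1/2}\lambda^k)=\tilde O(1/d)$. The second is $\tilde O\{(pd)^{-1/2}\}$ for the collapsed sampler and $\tilde O(\theta^{1/2})$ for the plain sampler. So, under the assumptions of (i) or (ii), the two products agree after $T$ sweeps with probability tending to one.

The coupling inequality gives (ii), and the same statement for the collapsed sampler. That sampler ends each sweep with an exact draw from $\mathcal L(U,V\mid M)$, so its distances for $(U,V)$ and for $M$ are equal. The distance of a Markov chain from stationarity does not increase with time. This proves (i).

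For (iii), consider the event $\max_{ij}|M_{ij}|\le\lambda^{1/2}$. By Proposition 3(a), its probability tends to one for $M(T)$. By (5), its probability tends to zero for $M^*$, which is a posterior draw. ∎

At most $1/\alpha+4$ sweeps are therefore needed. Under (ii), the plain sampler delivers an asymptotically exact joint draw of all cell means, in factored form, in $O(N)$ operations. Under (i), the collapsed sampler does the same for all parameters, with a bounded number of additional draws from (3).

### 5.2 Fixed designs

For a chain in equilibrium, the design can be deterministic and much sparser.

**Theorem 2.** *Under the assumptions of Section 2.1 with design (F), start either sampler from the posterior. Let $T=\lceil4\log p/\log(1/\lambda_0)\rceil+1$. Then*

$$
E\,\big\|\mathcal L\{M(T)\mid U(0),V(0),y\}-\mathcal L(M\mid y)\big\|_{\mathrm{TV}}\to0 .
$$

*For the collapsed sampler, the same holds with $(U,V)$ in place of $M$.*

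*Proof.* Start one copy at $(U^*,V^*)$, and the other at a posterior draw that is independent of it given $y$. At every time, the state of either copy and $y$ have the joint law of the model. Hence (5) holds with that state in place of the truth, except with probability $(\log p)^{-2}$. Since $T=O(\log p)$, it holds for all states of both copies with probability tending to one. In particular $\gamma\lesssim1/p$ throughout.

We check that any such state is aligned. Let $M$ be its product, $\mathcal E'$ its scaled residual matrix, and $D=M-M^*$. The matrix with entries $D_{ij}^2$ is a sum of at most $4r^2$ outer products of vectors with entries $\tilde O(1)$. Also $K_{ij}D_{ij}=\mathcal E_{ij}-\mathcal E'_{ij}$. Summing over cells,

$$
p^{-2}\sum D_{ij}^2=p^{-1}\sum(\bar K-K)_{ij}D_{ij}^2+p^{-1}\sum(\mathcal E-\mathcal E')_{ij}D_{ij}\lesssim\lambda_0=\lambda^2 .
$$

The canonical factors are $F=M^\top X^*(X^{*\top}X^*)^{-1}$ and $H=MF(F^\top F)^{-1}$. The display gives $\|F-X^*\|\lesssim\lambda$, so $F$ has rank $r$, and then $\|H-X^*\|\lesssim\lambda$.

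The Gram matrices of the canonical and the actual factors, and their inverses, are all $\tilde O(1)$. Thus $|R^{\pm1}|\lesssim1$, and the bounds on rows and local Gram matrices in (5) transfer to $H$ and $F$. The state is aligned.

None of these powers of $\log p$ depends on time or on $C_0$. Choose $C_0$ large enough that $L\lambda\le\lambda_0^{1/4}$, and apply Proposition 2 with $t_0=0$ and $k=2T-2$. Then $(L\lambda)^k\le p^{-2}$, so the products agree after $T$ sweeps with probability tending to one. Given $(U^*,V^*,y)$, the second copy has the posterior law, which proves the first claim. The second follows as in Theorem 1. ∎

Suppose that the design has balanced levels. Let $\rho_{\mathrm{aux}}$ be the convergence rate of the auxiliary random walk of Papaspiliopoulos, Roberts & Zanella (2020). Then

$$
|K-\bar K|=(I_1I_2)^{1/2}p^{-1}\rho_{\mathrm{aux}}^{1/2}.
$$

The quantity that controls the additive model therefore also controls the multiplicative one. By the matrix Bernstein inequality, a design with cells missing completely at random satisfies (F) with probability tending to one, once $d$ exceeds a fixed power of $\log p$.

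### 5.3 The slow component

**Theorem 3.** *Under the assumptions of Section 2.1 with design (R) or (F), start the plain sampler from the posterior. Let*

$$
f=\arctan\Big\{\Big(I_1^{-1}\sum_i|u_i|^2\Big)^{1/2}\Big\}.
$$

*If $T=o(pd)$, equivalently $T=o(N)$, then the autocorrelation of $f$ at lag $T$, given $y$, tends to one in probability.*

*Proof.* Centre $f$, and work in $L^2$ of the full posterior. Each conditional draw acts as an orthogonal projection. Only the draws of $U$ change $f$, and for their projection $\Pi$ we put $e=\|f-\Pi f\|_2^2$.

Let $f_0=f$ and $f_k=\Pi_kf_{k-1}$, where $\Pi_1,\dots,\Pi_n$ are the projections that make up $T$ sweeps. The increment $f_{k-1}-f_k$ is orthogonal to the range of $\Pi_k$. The squared norms of the increments sum to at most $\|f\|_2^2$. As in the union bound for projections of Sen (2012),

$$
\|f\|_2^2-(f,f_n)=\sum_k(f-\Pi_kf,\ f_{k-1}-f_k)\le(Te)^{1/2}\|f\|_2 .
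$$

It remains to show that $E(e)=O\{1/(pd)\}$ and that $\mathrm{var}(f\mid y)$ is bounded below in probability.

With overwhelming probability, $\sum_jZ_{ij}v_jv_j^\top\succeq cd\Lambda_2^{-1}$ for all $i$ and some $c>0$. The conditional covariance of $U$ then has norm at most $|\Lambda_2|/(c\tau d)$. The function $f$ is bounded and $I_1^{-1/2}$-Lipschitz, and $E(|\Lambda_2|/\tau)<\infty$ because $a_0>1$. The Gaussian Poincaré inequality gives the bound on $E(e)$.

For the variance, let $\rho=\mathrm{tr}\,\Lambda_1$. Let $\mathcal F$ be generated by the design, the errors, $\tau$, $U\Lambda_1^{1/2}$, $V\Lambda_2^{1/2}$, $\Lambda_1/\rho$ and $\rho\Lambda_2$. Then $y$ is $\mathcal F$-measurable. Given $\mathcal F$, the variable $\rho$ has a density that depends only on $(\Lambda_1/\rho,\rho\Lambda_2)$, and not on $p$.

Before centring, $f=\arctan\{(z_p/\rho)^{1/2}\}$, where $z_p$ is $\mathcal F$-measurable and converges in probability to $\mathrm{tr}\{(\Lambda_1/\rho)^{-1}\}$. So $\mathrm{var}(f\mid\mathcal F)$ converges in law to a strictly positive variable. Finally $\mathrm{var}(f\mid y)\ge E\{\mathrm{var}(f\mid\mathcal F)\mid y\}$, and the conditional Markov inequality gives

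$$
\mathrm{pr}\{\mathrm{var}(f\mid y)\le x\}\le2\,\mathrm{pr}\{\mathrm{var}(f\mid\mathcal F)\le2x\}.
$$

This completes the proof. ∎

Measured as cost per sweep times decorrelation time, the complexity of the plain sampler is thus at least of order $N^2$. On the designs of Theorem 1(ii), the trace of the effects mixes very slowly even though the predictions have converged.

## 6 Discussion

The additive theory attributes slow mixing to the few directions that the likelihood cannot identify. The results above show that this principle survives the loss of linearity and log-concavity, and that it holds with unknown variances and from a random start.

The results are asymptotic, and the powers of $\log p$ in the proof of Theorem 1 grow as $\alpha$ decreases. We have not proved convergence from noise when $d$ is polylogarithmic; in that range Theorem 2 covers only equilibrium. Nor do we claim a bound from every starting point, or a spectral gap. Misspecified rank, strongly unbalanced designs and categorical responses remain open.

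## Appendix

### Proof of Lemma 2

We have

$$
\phi_i=\sum_j(K-\bar K)_{ij}h_jh_j^\top,\qquad \chi_i=\Big\{\sum_j(K-\bar K)_{ij}h_jx_j^{*\top}\Big\}x_i^*+\sum_j\mathcal E_{ij}h_j .
$$

Apply the operator bounds in (4) and (5) to each coordinate. This gives

$$
\|\phi\|+\|\chi\|\lesssim\lambda,\qquad \|\phi-\phi'\|+\|\chi-\chi'\|\lesssim\lambda\|H-H'\| .
$$

The bound on row sums gives $\|\phi\|_\infty+\|\chi\|_\infty\lesssim1$. By (9), $\|\Psi\|\lesssim\lambda$.

Next, $|\bar A-\bar A'|+|Q-Q'|\lesssim\eta$. Hence $|J-J'|\lesssim\eta$ and $|A_i-A_i'|\lesssim\eta+|\phi_i-\phi_i'|$. The maps $A\mapsto A^{-1}$ and $A\mapsto A^{-1/2}$ have Lipschitz constant $\tilde O(1)$ on matrices $A\gtrsim I$. Taking differences in (9) therefore yields

$$
|\psi_i-\psi_i'|\lesssim\eta(|\phi_i|+|\chi_i|+\lambda)+|\phi_i-\phi_i'|+|\chi_i-\chi_i'|+\lambda(|\sigma-\sigma'|+|\xi_i-\xi_i'|).
$$

Taking the norm $\|\cdot\|$ completes the proof. ∎

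We also record the canonical factors of the new product $WH^\top$. Let $\Psi^\perp$ be the part of $\Psi$ orthogonal to the columns of $X^*$, and put $\tilde J=J+\langle\Psi,X^*\rangle\Sigma^{-1}$. Then $W=X^*\tilde J^\top+\Psi^\perp$. If $\tilde J$ is invertible, the canonical factors are

$$
H^+=W\tilde J^{-\top}=X^*+\Psi^\perp\tilde J^{-\top},\qquad F^+=H\tilde J . \tag{10}
$$

### Proof of Proposition 2

We first contract the two copies and then make them meet, as in Roberts & Rosenthal (2002). Represent each by Lemma 1 in its canonical basis. This basis depends on the truth, but the law of the transition does not. If the hypotheses fail, or one of the overwhelming-probability bounds on $\Gamma$, $\Xi$ and $\xi$ fails, let the copies run independently. This accounts for the term $o(1)$.

An aligned state has $\langle H,H\rangle=\Sigma+\tilde O(\lambda)$, $Q=\Sigma$ and $\langle F,F\rangle\gtrsim I$. By (8), $|P|\lesssim1/d$. So the input is regular, and $J$ and $\tilde J$ are both $I+\tilde O(\lambda)$. Define

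$$
\delta=\|F-F'\|+\lambda^{-1}\|H-H'\| .
$$

At time $t_0$ we have $\delta\lesssim1$.

*The precisions.* Use the same $\Gamma$ and $\Xi$ in both copies. Summing over observed cells,

$$
\mathrm{RSS}-\mathrm{RSS}'=2\sum\varepsilon_{ij}(M'-M)_{ij}+\sum(M'-M)_{ij}(2M^*-M-M')_{ij}.
$$

Write $M-M'=(H-H')F^\top+H'(F-F')^\top$. By the bound on $|\mathcal E|$, the first sum is $\tilde O(pd\lambda\delta)$.

The bounds on degrees and rows give $\sum(M-M')_{ij}^2\lesssim pd\delta^2$. They also give $\sum(M-M^*)_{ij}^2\lesssim pd\lambda^2$, and likewise for $M'$. By Cauchy–Schwarz, the second sum is also $\tilde O(pd\lambda\delta)$.

Since $|S-S'|\lesssim\delta+\gamma_0$, equation (7) gives $|\sigma-\sigma'|\lesssim\lambda\delta$ and $|P-P'|\lesssim(\delta+\gamma_0)/d$. Hence

$$
\eta+|\sigma-\sigma'|\lesssim\lambda\delta+\gamma_0/d . \tag{11}
$$

*Contraction.* For $k$ half-sweeps, also use the same $\xi$. By Lemma 2 and (10),

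$$
\|H^+-H'^+\|\lesssim\lambda(\eta+|\sigma-\sigma'|),\qquad \|F^+-F'^+\|\lesssim\eta+|\sigma-\sigma'| .
$$

Thus $\delta^+\le L(\lambda\delta+\gamma_0/d)$ for a fixed power $L$ of $\log p$. After $k$ steps, $\delta\lesssim(L\lambda)^k+\gamma_0/d$.

*Meeting.* In the next half-sweep, couple $W$ and $W'$ maximally given $\Gamma$ and $\Xi$. Their rows are independent Gaussian vectors. By Lemma 2 with $\xi=\xi'=0$ and equal values of $\sigma$, the means $\mu_i=A_i^{-1}c_i$ satisfy $\|\mu-\mu'\|\lesssim\eta$. The Kullback–Leibler divergence between the two laws is therefore

$$
\lesssim\sum_i\big(d|\mu_i-\mu_i'|^2+|A_i-A_i'|^2+|\sigma-\sigma'|^2\big)\lesssim pd(\lambda\delta+\gamma_0/d)^2,
$$

by (11). By Pinsker's inequality, $W\ne W'$ with probability $\tilde O\{(pd)^{1/2}(\lambda\delta+\gamma_0/d)\}$.

If $W=W'$, then $\tilde J=\tilde J'$ and $H^+=H'^+$. Also $F^+-F'^+=(H-H')\tilde J$, so $\delta^+\lesssim\lambda\delta$. Repeat the maximal coupling once more. On success both factors of the two products agree. Adding the two failure probabilities and enlarging $L$ gives the result. ∎

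### The recursion with frozen parameters

For the rest of the Appendix we assume (R). We condition on true precisions which, with their inverses, are $\tilde O(1)$. Define

$$
s_t=\min\{1,(d^t/p)^{1/2}\},\qquad q_t=s_{t-1}/s_t .
$$

These will be the scales of the overlap and of the product at time $t$. We have $q_t=\lambda$ for $1\le t\le m$, then $q_{m+1}=s_m\in(\lambda,1]$, and $q_t=1$ afterwards. In all cases $q_{t+1}=\max(\lambda,s_t)$.

The precisions and changes of basis in the sampler depend on all the data. To remove this dependence we first treat them as constants. Let $\omega=(P_t,\sigma_t,G_t)_{1\le t\le m+1}$. Call $\omega$ *admissible* if, for all $t$, $P_t\succeq0$ and

$$
|P_t|,\ \ \sigma_t^{\pm1},\ \ |(q_tG_t)^{\pm1}|\ \le(\log p)^C .
$$

Starting from $H_0=V(0)$, obtain $W_{t+1}$ from (6) with input $(H_t,P_{t+1},\sigma_{t+1},\xi_{t+1})$, and set $H_{t+1}=W_{t+1}G_{t+1}$. Inverses are taken in the Moore–Penrose sense until they are shown to exist. Write $Q_t$ and $J_t$ for the matrices of Section 4.2 at this input.

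**Lemma 3.** *For each fixed $C$, the following hold with overwhelming probability, simultaneously for all admissible $\omega$.*

*(a) For $t\le m+1$, $\|H_t\|_\infty\lesssim1$ and $|Q_t|\lesssim s_t$. For $t\le m$, $\langle H_t,H_t\rangle\gtrsim I$.*

*(b) For $t\le m+1$, the fluctuations at $H_t$ satisfy $\|\phi\|_\infty+\|\chi\|_\infty\lesssim\lambda$.*

*(c) For $t\le m$, $\|W_{t+1}\|_\infty\lesssim q_{t+1}$ and $\langle W_{t+1},W_{t+1}\rangle\gtrsim\lambda^2I$.*

*(d) For $t\le m$, $\langle W_{t+1},X^*\rangle=J_t\Sigma+\tilde O(\lambda s_t)$.*

*Proof.* We begin with a bound on walks in the design. For bounded $k$,

$$
K^k=(K-\bar K)^k+\sum_{l=0}^{k-1}K^l\bar K(K-\bar K)^{k-1-l}.
$$

The absolute row and column sums of $K$ and $K-\bar K$ are bounded, and the entries of $\bar K$ are at most $1/p$. Therefore

$$
(K^k)_{ij}\lesssim\lambda^k+1/p . \tag{12}
$$

Fix an admissible $\omega$. For each level $i$, let $H_t^{(i)}$ follow the same recursion with the same noise, except that row $i$ is reset to zero whenever it is present. This includes time zero. A zero row contributes nothing to any $B_j$ or $c_j$. So, given $X^*$, the sequence $H^{(i)}_t$ is independent of $(Z_{ij},\varepsilon_{ij})_j$.

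Let $\Delta_t\in\mathbb R^p$ list the norms of the rows of $H_t-H_t^{(i)}$, with zeros on the other factor. Let $e_i$ be the $i$th coordinate vector. Along with (a)–(d), we prove the entrywise bound

$$
\Delta_t\lesssim\sum_{k=0}^t\frac{s_t}{s_{t-k}}K^ke_i\qquad(t\le m+1) \tag{13}
$$

for every $i$. Since $s_t/s_{t-k}\le\min(\lambda^{-k},p^{1/2})$ and $p^{-1/2}\le\lambda$, bounds (12) and (13) imply

$$
\max_j\Delta_{t,j}\lesssim1,\qquad \max_j(K\Delta_t)_j\lesssim\lambda,\qquad p^{-1}\sum_j\Delta_{t,j}\lesssim\lambda . \tag{14}
$$

At $t=0$, Gaussian tail bounds give (a) and (13). Suppose that (a) and (13) hold at time $t$, and that all claims hold at earlier times.

*Step 1: proof of (b).* By (14), replacing $H_t$ with $H_t^{(i)}$ changes $\phi_i$ and $\chi_i$ by $\tilde O(\lambda)$. Also $\|H^{(i)}_t\|_\infty\lesssim1$. Given $H_t^{(i)}$ and $X^*$, the modified $\phi_i$ and $\chi_i$ are sums of independent centred terms. Bernstein's inequality and a Gaussian tail bound show that they are $\tilde O(\lambda)$. A union bound over $i$ proves (b).

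From now on let $t\le m$. By (a) and (b), the input at time $t$ is regular.

*Step 2: proof of (c).* Equation (9) gives $\|W_{t+1}\|_\infty\lesssim s_t+\lambda\lesssim q_{t+1}$.

Given the past, the rows of $W_{t+1}$ are independent and Gaussian, with covariances $\gtrsim\lambda^2I$. Fix a unit vector $z$. Whatever its mean, $z^\top w_i$ exceeds a tenth of its standard deviation in absolute value with probability at least $0.9$. So at least half the rows have $|z^\top w_i|\gtrsim\lambda$, except with probability $e^{-cp}$. A net of unit vectors of polynomial size completes the proof of (c).

*Step 3: proof of (d).* Condition on the design, the truth and the errors. Regard $\langle\Psi,X^*\rangle$ as a function of the standard Gaussian vector $\zeta=(H_0,\xi_1,\dots,\xi_{t+1})$. Replacing $\zeta$ with $-\zeta$ changes the sign of every $H_k$ and leaves every $A_i$ unchanged. The function is therefore odd.

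Let $\mathcal G$ be the set of $\zeta$ for which all inputs up to time $t$ are regular, with the powers of $\log p$ obtained so far. This set is symmetric. For $\zeta,\zeta'\in\mathcal G$ we have $\|H_0-H_0'\|\le s_0|\zeta-\zeta'|$, and Lemma 2 gives

$$
\|H_{k+1}-H'_{k+1}\|\lesssim q_{k+1}^{-1}\big(\|H_k-H_k'\|+\lambda s_0|\zeta-\zeta'|\big).
$$

Thus $\|H_t-H_t'\|\lesssim s_t|\zeta-\zeta'|$. Applying Lemma 2 once more, $\langle\Psi,X^*\rangle$ has Lipschitz constant $\tilde O(\lambda s_t)$ on $\mathcal G$.

Extend each entry to the whole space with the same Lipschitz constant, and take the odd part of the extension. The result has mean zero and agrees with the original on $\mathcal G$. By Gaussian concentration it is $\tilde O(\lambda s_t)$ with overwhelming probability. Since $\zeta\in\mathcal G$ with overwhelming probability, (9) gives (d).

*Step 4: the next time.* By (c), $\|H_{t+1}\|_\infty\lesssim1$, and $\langle H_{t+1},H_{t+1}\rangle\gtrsim I$ if $t+1\le m$. By (d), $|Q_{t+1}|\lesssim s_t/q_{t+1}=s_{t+1}$. This is (a).

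For $j\ne i$, the quantities $A_j$ and $c_j$ in the two recursions differ by $\tilde O\{(K\Delta_t)_j\}$, which is $\tilde O(\lambda)$. Both versions of $A_j$ are therefore $\gtrsim I$, and (6) gives

$$
\Delta_{t+1,j}\lesssim q_{t+1}^{-1}(K\Delta_t)_j .
$$

Also $\Delta_{t+1,i}\lesssim1$. This proves (13) at time $t+1$ and closes the induction.

*Step 5: uniformity.* All these probability bounds are uniform in the fixed $\omega$. The admissible set has bounded dimension and polynomial diameter. So the claims hold simultaneously on a $p^{-C'}$-net, for any fixed $C'$.

At a net point, every matrix that is inverted has inverse $\tilde O(1)$, and the number of steps is bounded. For large $C'$, moving $\omega$ by $p^{-C'}$ therefore changes each quantity in (a)–(d) by at most $p^{-2}$. This preserves all the bounds. ∎

### Proof of Proposition 3

*Growth of the overlap.* Run the actual sampler through Lemma 1, taking $G_{t+1}=\langle W_{t+1},W_{t+1}\rangle^{-1/2}$ for $t\le m$. This is the frozen recursion evaluated at a random $\omega$. The draws from (3) affect it only through $\omega$.

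We show by induction that, with probability tending to one, the parameters up to time $t$ are admissible and every singular value of $Q_t$ is $\gtrsim s_t$. The exponent $C$ may increase at each step, so Lemma 3 is used for finitely many deterministic values of $C$.

The matrix $p^{1/2}Q_0\Sigma^{-1/2}$ is $r\times r$ and standard Gaussian. Its least singular value exceeds $1/\log p$ with probability tending to one. This starts the induction.

At time $t$ the product is $H_tF_t^\top$, where $F_0=U(0)$ and $F_t=H_{t-1}G_t^{-1}$. Thus $\|F_t\|_\infty\lesssim1$ and $\langle F_t,F_t\rangle\gtrsim\lambda^2I$. By (8), $P_{t+1}$ and $\sigma_{t+1}$ satisfy the admissibility bounds.

For $t\le m$ we may now use Lemma 3(c) and (d), which involve no later parameters. By (d), every singular value of $\langle W_{t+1},X^*\rangle$ is $\gtrsim s_t$. By Cauchy–Schwarz, $\langle W_{t+1},W_{t+1}\rangle\gtrsim s_t^2I$. Together with (c), this shows that every eigenvalue of this Gram matrix is within a logarithmic factor of $q_{t+1}^2$. So $G_{t+1}$ is admissible, and every singular value of $Q_{t+1}$ is $\gtrsim s_t/q_{t+1}=s_{t+1}$. This closes the induction.

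For $1\le t\le m$, the product $W_tH_{t-1}^\top$ has entries $\tilde O(\lambda)$. This proves (a).

*Alignment.* At time $m+1$ we have $\langle H,H\rangle=I$ and $|Q^{\pm1}|\lesssim1$. By Lemma 3(b) and (9), the input is regular, $|J^{\pm1}|\lesssim1$ and $\|\Psi\|_\infty\lesssim\lambda$. Now switch to the canonical basis. By (10), at time $m+2$,

$$
\|H-X^*\|_\infty\lesssim\lambda,\qquad \|F\|_\infty\lesssim1,\qquad \langle F,F\rangle\gtrsim I . \tag{15}
$$

At $H=X^*$, Bernstein's inequality and a Gaussian tail bound give $\|\phi\|_\infty+\|\chi\|_\infty\lesssim\lambda$. The same bound then holds for every $H$ satisfying (15). For such a state, (8) gives $|P|\lesssim\lambda^2$. Hence $\tilde J=I+\tilde O(\lambda)$ and $\|\Psi\|_\infty\lesssim\lambda$.

By (10), both $H^+$ and $F^+$ are within $\tilde O(\lambda)$ of the truth in $\|\cdot\|_\infty$. So (15) persists for any bounded number of steps, and the state is aligned from time $m+3$. For a chain started at the truth, this argument applies from time zero.

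*The bound on $\gamma$ for the plain sampler.* The effects produced at time $t$ are $H_tR_t$, where $R_0=I$ and $R_{t+1}=G_{t+1}^{-1}R_t^{-\top}$. In the canonical basis, $G_{t+1}=\tilde J^{-\top}$. All singular values of $R_t$ are thus within a logarithmic factor of $\rho_t$, where $\rho_0=1$ and $\rho_{t+1}=q_{t+1}/\rho_t$.

Up to time $m$, the sequence $\rho_t$ alternates between $1$ and $\lambda$. Next, $\rho_{m+1}$ is $s_m$ or $s_m/\lambda$, and both lie in $[\lambda,1/\lambda]$. Afterwards $\rho_{t+1}=1/\rho_t$. So $\rho_t\ge\lambda$ throughout, and

$$
\gamma\lesssim1/(p\lambda^2)=\theta .
$$

For a chain started at the truth, $|R_t^{\pm1}|\lesssim1$ and $\gamma\lesssim1/p$.

*The bound on $\gamma$ for the collapsed sampler.* At any time $t\ge m+3$, the most recent draw from (3) was made at a state satisfying (15). Take its canonical factors as $(U_0,V_0)$. Let $L\ge\log p$ be a power of $\log p$ that bounds their normalised Gram matrices and the inverses of these.

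On a fixed neighbourhood of the identity, (3) is at least $e^{-CL}$. If $\max(|g|,|g^{-1}|)\ge x$, it is at most $\{1+x^2/(Lp)\}^{-\kappa p/2}$. The set on which $\max(|g|,|g^{-1}|)\le x$ has Haar measure $O(x^{2r^2})$. Summing over dyadic $x\ge L^2$ shows that $|g^{\pm1}|\le L^2$ with probability tending to one.

Hence $|R^{\pm1}|\lesssim1$ after the draw, and the following half-sweep preserves this. So $\gamma\lesssim1/p$. The same argument covers the chain started at the truth. ∎

## References

Ascolani, F., Lavenant, H. & Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Ceriani, P. M., Pandolfi, A. & Zanella, G. (2024). Linear-cost unbiased posterior estimates for crossed effects and matrix factorization models via couplings. arXiv:2410.08939.

Chen, Y., Chi, Y., Fan, J. & Ma, C. (2019). Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.* 176.

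Gao, K. & Owen, A. B. (2017). Efficient moment calculations for variance components in large unbalanced crossed random effects models. *Electron. J. Statist.* 11.

Ghosh, S., Hastie, T. & Owen, A. B. (2022). Backfitting for large scale crossed random effects regressions. *Ann. Statist.* 50.

Hardt, M. (2014). Understanding alternating minimization for matrix completion. *Proc. FOCS*.

Hoff, P. D. (2005). Bilinear mixed-effects models for dyadic data. *J. Am. Statist. Assoc.* 100.

Jain, P., Netrapalli, P. & Sanghavi, S. (2013). Low-rank matrix completion using alternating minimization. *Proc. STOC*.

Lee, K. & Stöger, D. (2023). Randomly initialized alternating least squares: fast convergence for matrix sensing. *SIAM J. Math. Data Sci.* 5.

Liu, J. S. & Sabatti, C. (2000). Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. *Biometrika* 87.

Ma, C., Wang, K., Chi, Y. & Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20.

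Ma, J. & Fattahi, S. (2024). Convergence of gradient descent with small initialization for unregularized matrix completion. *Proc. COLT*.

Moitra, A. & Risteski, A. (2020). Fast convergence for Langevin diffusion with manifold structure. arXiv:2002.05576.

Papaspiliopoulos, O., Roberts, G. O. & Zanella, G. (2020). Scalable inference for crossed random effects models. *Biometrika* 107. arXiv:1803.09460.

Papaspiliopoulos, O., Stumpf-Fétizon, T. & Zanella, G. (2023). Scalable Bayesian computation for crossed and nested hierarchical models. *Electron. J. Statist.* 17.

Roberts, G. O. & Rosenthal, J. S. (2002). One-shot coupling for certain stochastic recursive sequences. *Stoch. Proces. Appl.* 99.

Salakhutdinov, R. & Mnih, A. (2008). Bayesian probabilistic matrix factorization using Markov chain Monte Carlo. *Proc. ICML*.

Sen, P. (2012). Achieving the Han–Kobayashi inner bound for the quantum interference channel. *Proc. ISIT*.

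Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Zdeborová, L. & Krzakala, F. (2016). Statistical physics of inference: thresholds and algorithms. *Adv. Phys.* 65.
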